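\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathrm{M}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title[SHARP BOUNDS FOR THE CONSTRAINED NAVIER-STOKES EQUATIONS]
{SHARP BOUNDS FOR THE CONTROL-TO-STATE MAPPING OF THE CONSTRAINED
NAVIER-STOKES EQUATIONS ON THE 2D TORUS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how rough a control the energy-constrained Navier--Stokes equations on $\T^2$ can accept, and how sensitive the state is to the control. Every projected control in $L^p(0,T;H^s)$ gives a global solution if and only if $s\ge\max\{-1,2/p-2\}$. In this range the initial value need only lie on the unit sphere of $L^2$. Outside it, every smooth initial value can be driven to blow-up. Next, we fix the viscosity, the time $T$ and a smooth initial value, and consider the Lipschitz constant $L_s(R)$ of the control-to-state mapping on tangent controls of norm at most $R$ in $L^2(0,T;H^s)$. As $R\to\infty$, we show that $\log L_s(R)\asymp R^{2/(1+s)}$ for every $s>-1$, and that $\log L_0(R)=TR^2/2+O(R)$. Finally, at the endpoint $s=-1$ the growth is doubly exponential: $\log\log L_{-1}(R)\asymp R^2$.
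\end{abstract}

\maketitle

\section{Introduction}
The Navier--Stokes equations describe the motion of a viscous incompressible fluid. In two dimensions their theory rests on the energy inequality. It bounds the time integral of the enstrophy $|\nabla u|^2$ in terms of the data, and that integral in turn controls the dependence of the solution on the force \cite{Temam}. In the constrained Navier--Stokes equations the dissipated energy is fed back into the flow. Caglioti, Pulvirenti and Rousset \cite{CPR} studied a model of this kind. Brze\'zniak, Dhariwal and Mariani \cite{BDM} projected the equations onto the tangent spaces of the sphere
\[
\M=\{u\in H:|u|=1\},
\]
where $H$ consists of the divergence-free $L^2$ fields of mean zero on the torus $\T^2$. They proved global existence for initial values in $V\cap\M$, where $V$ is the subspace of fields with finite enstrophy.

Satpathi \cite{Sat} added a control $U\in L^2(0,T;V)$ and considered
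\begin{equation}\label{eq:tan}
u'+\nu Au+B(u)=\nu|\nabla u|^2u+U,\qquad u(0)=u_0 .
\end{equation}
His admissible controls are tangent to $\M$ along the solution, that is, $\langle U,u\rangle=0$. His optimality conditions are built on the Lipschitz continuity and the differentiability of the mapping $U\mapsto u$ \cite[Lemmas 5.2 and 5.3]{Sat}. The dependence of the Lipschitz constant on the controls is not examined there. Since tangency depends on the state, Mohan \cite{Mohan} recently took an arbitrary control $f$ and projected it:
\begin{equation}\label{eq:main}
u'+\nu Au+B(u)=\nu|\nabla u|^2u+f-\langle f,u\rangle u,\qquad u(0)=u_0 .
\end{equation}
For tangent controls this is \eqref{eq:tan}. He proved global existence and differentiability for $u_0\in V\cap\M$ and $f\in L^2(0,T;H)$. To our knowledge this is the largest class treated so far.

We ask how far these results can be improved. The difficulty is that the energy identity for \eqref{eq:main} only gives back $|u|=1$ and says nothing about the enstrophy. The works above use the enstrophy balance instead, which is not available for rougher data.

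Our first result identifies the admissible regularity. For every $u_0\in\M$ and every $f\in L^p(0,T;H^s)$ with $1\le p\le\infty$ and
\begin{equation}\label{eq:range}
s\ge\max\Big\{-1,\ \frac2p-2\Big\},
\end{equation}
problem \eqref{eq:main} has a unique solution in $Y=C([0,T];H)\cap L^2(0,T;V)$, and it depends analytically on $f$ (Theorem \ref{thm:global}). If \eqref{eq:range} fails, then from every smooth $u_0\in\M$ some tangent control in $L^p(0,T;H^s)$ sends all the energy to infinite frequency at time $T$ (Theorem \ref{thm:blowup}). Scaling suggests the threshold $s=2/p-2$ for all $p$, so for $p>2$ blow-up occurs even in subcritical spaces. Examples with singular forces for the unconstrained planar equations are given in \cite{Gazzola}.

Our second result concerns the Lipschitz constant. Fix $\nu>0$, $T>0$ and a smooth $u_0\in\M$. Let $L_s(R)$ be the Lipschitz constant of the control-to-state mapping, from $L^2(0,T;H^s)$ to $Y$, on the tangent controls of norm at most $R$. Theorem \ref{thm:lip} shows that, for large $R$,
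\begin{equation}\label{eq:summary}
\begin{cases}
\log L_s(R)\asymp R^{2/(1+s)}, & s>-1,\\
\log L_s(R)=\frac12TR^2+O(R), & s=0,\\
\log\log L_s(R)\asymp R^2, & s=-1,\\
L_s(R)=\infty, & s<-1.
\end{cases}
\end{equation}
Thus in the setting of \cite{Sat}, where $s=1$, no uniform constant exists, and the best one lies between $e^{cR}$ and $e^{CR}$. For $s\le0$ the same laws hold on the whole ball of controls in \eqref{eq:main}. In particular, the second line gives the exact leading term in the setting of \cite{Mohan}, and this term does not depend on the viscosity. The double exponential is caused by the constraint: without it, the energy inequality gives the bound $e^{CR^2}$ for $s=-1$. For $s\neq0$ we do not determine the best constants in \eqref{eq:summary}, although for $s=-1$ the ratio of our upper and lower constants tends to one as $\nu\to\infty$.

On $\M$ the enstrophy is a Dirichlet quotient. Such quotients are a classical tool for backward uniqueness \cite{BT,Kuk}, and their special behaviour on $\T^2$ is studied in \cite{CFKM}. For rough controls we replace the quotient by $\langle(A+\kappa)^{-1}u,u\rangle^{-1}-\kappa$, and show that a cancellation in the nonlinear term makes this quantity almost monotone. Our examples pass the energy from one Fourier mode to the next. This device is familiar from counterexamples to unique continuation \cite{Miller} and from constructions of fast decay \cite{Rowan,KX}. Each step follows a gradient flow backwards in time, which is the cheapest way uphill in the theory of Freidlin and Wentzell \cite{FW}.

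Section 2 fixes the setting. Global existence is proved in Section 3, the examples are built in Section 4, and \eqref{eq:summary} is proved in Section 5.

\section{The constrained equation}
\subsection{Notation}
Let $\T^2=(\mathbb{R}/2\pi\mathbb{Z})^2$. We write $|\cdot|$ for the $L^2$ norm, and $\langle\cdot,\cdot\rangle$ for the scalar product and the dualities extending it. Fourier coefficients are normalized so that $|u|^2=\sum_k|\hat u_k|^2$. The Stokes operator is $A=-\Delta$. For $s\in\mathbb{R}$, let $H^s$ be the space of real, divergence-free, mean-zero fields with norm $|u|_s=|A^{s/2}u|$. These norms increase with $s$, and $H=H^0$, $V=H^1$, $V'=H^{-1}$. We denote by $P_K$ the projection onto the modes $|k|\le K$, and put $Q_K=I-P_K$.

For a bounded interval $J$ we set
\[
Y(J)=C(\bar J;H)\cap L^2(J;V),\qquad Z(J)=L^1(J;H)+L^2(J;V'),
\]
and we omit $J$ when $J=(0,T)$. The norm of $L^2(0,T;H^s)$ is written $\|\cdot\|_s$. Positive constants $c,C$ may depend on $\nu,T,s,p$ and $u_0$. They never depend on the control or on $R$.

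\subsection{Operators and basic estimates}
Let $b(u,v,w)=\int(u\cdot\nabla)v\cdot w\,dx=\langle B(u,v),w\rangle$ and $B(u)=B(u,u)$. We use the following standard facts \cite{Temam}. For $u,v,w\in V$,
\begin{equation}\label{eq:b}
b(u,v,w)=-b(u,w,v),\quad |b(u,v,w)|\le|u|_{L^4}|\nabla v||w|_{L^4},\quad |u|_{L^4}^2\le c_0|u||\nabla u|,
\end{equation}
where $c_0$ is an absolute constant. Moreover,
\begin{equation}\label{eq:orth}
b(u,u,Au)=0,\qquad u\in H^2 .
\end{equation}
For $G\in Z(J)$ and an initial value $z_0\in H$, the equation $z'+\nu Az=G$ has a unique solution in $Y(J)$. Its norm is at most $C(|z_0|+\|G\|_{Z(J)})$, with $C$ depending only on $\nu$. If $z\in Y(J)$ and $z'\in Z(J)$, then $|z|^2$ is absolutely continuous with derivative $2\langle z',z\rangle$. This chain rule, and the similar ones below, follow by truncating the Fourier series and using dominated convergence.

We also need two estimates for fields whose spectrum is close to a circle.

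\begin{lemma}\label{lem:circle}
{\rm(i)} If $u\in H^2\cap\M$ and $N\ge1$, then $|u|_{L^\infty}^2\le C(N+|Au-N^2u|)$.

{\rm(ii)} Let $K\ge1$, $\ell\in P_KH$ and $0\ne h\in Q_KH^2$. Put $N=|\nabla h|$ and $\rho=Ah-N^2h$. Then
\[
|B(\ell,h)|^2+|B(h,\ell)|^2\le CK|\ell|^2\big(N^2+N|\rho|\big).
\]
\end{lemma}

\begin{proof}
(i) Put $\delta=N+|Au-N^2u|$ and $w_k=1+\delta^{-2}(|k|^2-N^2)^2$. Then $\sum w_k|\hat u_k|^2\le2$. A disc of radius $r$ contains $\pi r^2+O(1+r)$ lattice points. So for $y\ge N$ at most $Cy$ points satisfy $||k|^2-N^2|\le y$. Summing over $y=2^i\delta$ gives $\sum w_k^{-1}\le C\delta$. Now apply the Cauchy--Schwarz inequality to $\sum|\hat u_k|$.

(ii) Put $\delta=1+|\rho|/N$ and $w_k=1+\delta^{-2}(|k|-N)^2$. Since $|k|\,||k|-N|\le||k|^2-N^2|$, we have
\[
\sum_k w_k|k|^2|\hat h_k|^2\le N^2+\delta^{-2}|\rho|^2\le2N^2 .
\]
The part of any circle inside a disc of radius $K+1$ has length at most $2\pi(K+1)$. Comparing areas, we see that a disc of radius $K$ contains at most $CK$ lattice points of each annulus $i\le|k|<i+1$. Hence $\sum_{|k-j|\le K}w_k^{-1}\le CK\delta$ for every $j\in\mathbb{Z}^2$.

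All frequencies of $h$ are larger than those of $\ell$. Therefore the $j$-th coefficients of both $B(\ell,h)$ and $B(h,\ell)$ are bounded by $C\sum_k|\hat\ell_{j-k}||k||\hat h_k|$. The square of this sum is at most
\[
CK\delta\sum_k|\hat\ell_{j-k}|^2w_k|k|^2|\hat h_k|^2 .
\]
Summing over $j$ gives the bound $CK\delta|\ell|^2N^2$.
\end{proof}

\subsection{The controlled model}
Throughout we write
\[
\Lambda=|\nabla u|^2,\qquad \mu=\nu\Lambda-\langle f,u\rangle,\qquad \mathcal N(u,f)=-B(u)+\mu u ,
\]
so that \eqref{eq:main} reads $u'+\nu Au=\mathcal N(u,f)+f$. By \eqref{eq:b}, $\mathcal N$ is a continuous polynomial map from $Y(J)\times Z(J)$ to $Z(J)$. A \emph{solution} on $J$ is a function $u\in Y(J)$ satisfying this equation in the sense of distributions.

Put $[u]_J=\|u\|_{L^4(J;L^4)}+\|u\|_{L^2(J;V)}$, and note that $[u]_J\le C\|u\|_{Y(J)}$. We have $\|\mu\|_{L^1(J)}\le\nu[u]_J^2+\|f\|_{Z(J)}\|u\|_{Y(J)}$ and
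\[
\partial_u\mathcal N(u,f)z=-B(u,z)-B(z,u)+\mu z+\big(2\nu\langle\nabla u,\nabla z\rangle-\langle f,z\rangle\big)u .
\]
Hence, if $\|u\|_{Y(J)}\le r$, then
\begin{equation}\label{eq:N}
\begin{aligned}
\|\mathcal N(u,f)\|_{Z(J)}&\le C_r\big([u]_J^2+\|f\|_{Z(J)}\big),\\
\|\partial_u\mathcal N(u,f)\|_{Y(J)\to Z(J)}&\le C_r\big([u]_J+\|f\|_{Z(J)}\big),
\end{aligned}
\end{equation}
with $C_r$ independent of $J$.

\section{Existence and uniqueness}
\subsection{Local solutions}

\begin{lemma}\label{lem:local}
Let $u_0\in\M$ and $f\in Z$. Then \eqref{eq:main} has a solution on some interval $(0,t_0)$. Solutions stay on $\M$ and are unique. Suppose that $u_1,u_2\in Y$ are solutions starting at $u_0$, with controls $f_1,f_2$ such that $f_1-f_2\in L^2(0,T;V')$. Then
\begin{equation}\label{eq:stab}
\|u_1-u_2\|_Y\le C\exp\Big(\int_0^T\Big[\frac{|\mu_1|+|\mu_2|}2+\frac{g^2}{\nu}\Big]dt\Big)\|f_1-f_2\|_{-1},
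\end{equation}
where $g=\min\{c_0|\nabla u_2|,\,|u_2|_{L^\infty}\}$.
\end{lemma}

\begin{proof}
Let $z$ solve $z'+\nu Az=f$, $z(0)=u_0$. Given a small $\delta>0$, choose $J=(0,t_0)$ so that $[z]_J\le\delta$ and $\|f\|_{Z(J)}\le\delta^2$. By \eqref{eq:N}, the Duhamel map is a contraction of the closed ball of radius $\delta$ about $z$ in $Y(J)$. This gives a solution.

Every solution satisfies $\frac{d}{dt}(|u|^2-1)=2\mu(|u|^2-1)$ with $\mu\in L^1$. Hence $|u|=1$.

Put $d=u_1-u_2$. Since $|u_1|=|u_2|=1$, we have $\langle u_1,d\rangle=-\langle u_2,d\rangle=\frac12|d|^2$. Therefore
\[
\frac12\frac{d}{dt}|d|^2+\nu|\nabla d|^2=\frac{\mu_1+\mu_2}2|d|^2-b(d,u_2,d)+\langle f_1-f_2,d\rangle .
\]
By \eqref{eq:b}, $|b(d,u_2,d)|=|b(d,d,u_2)|\le g|d||\nabla d|$. Young's inequality gives
\[
\frac{d}{dt}|d|^2+\nu|\nabla d|^2\le\Big(|\mu_1|+|\mu_2|+\frac2\nu g^2\Big)|d|^2+\frac2\nu|f_1-f_2|_{-1}^2 .
\]
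Gronwall's inequality yields \eqref{eq:stab}, and also uniqueness on any interval.
\end{proof}

\subsection{The resolvent estimate}
For $\kappa>0$ and $u\in\M$ we define
\begin{gather*}
v=(A+\kappa)^{-1}u,\qquad m=\langle v,u\rangle,\qquad \theta=\frac1m-\kappa>0,\\
\Theta=-\log(\kappa m)=\log\Big(1+\frac\theta\kappa\Big),\qquad q=u-\frac vm=Av-\theta v .
\end{gather*}
These quantities are continuous in $u$ for the norm of $H$. For fixed $u$ we have $\Theta\to0$ as $\kappa\to\infty$. Clearly $\langle q,u\rangle=0$. If $u\in V$, expanding the square gives
\begin{equation}\label{eq:D}
D:=|\nabla q|^2+\kappa|q|^2=\langle(A+\kappa)u,q\rangle=\Lambda-\theta .
\end{equation}
In particular $\theta\le\Lambda$ and $\Theta\le\Lambda/\kappa$. From $|\nabla v|^2+\kappa|v|^2=m$ and $|q|^2=m^{-2}|v|^2-1$ we also get
\begin{equation}\label{eq:theta}
m^{-2}|\nabla v|^2+\kappa|q|^2=\theta .
\end{equation}
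We fix the constants
\[
\gamma=\nu^2/c_0^2,\qquad a=\tfrac12\log(1+\gamma),
\]
so that $\theta\le\gamma\kappa$ is equivalent to $\Theta\le2a$.

\begin{lemma}\label{lem:key}
Along any solution with values in $\M$, for almost every $t$,
\begin{equation}\label{eq:key}
\frac12\Theta'+\nu D\le\langle f,q\rangle+c_0\min\bigg\{\frac D2\sqrt{\frac\theta\kappa},\ \theta\sqrt{\frac D\kappa}\bigg\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:good}
\Theta'+\nu D\le2\langle f,q\rangle\qquad\text{if}\quad \Theta\le2a\quad\text{or}\quad D\ge\frac{4\theta^2}{\gamma\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
We have $m'=2\langle u',v\rangle$ and $\langle u',u\rangle=0$, so $\Theta'=2\langle u',q\rangle$. Inserting the equation and using $\langle u,q\rangle=0$ and \eqref{eq:D}, we obtain
\[
\frac12\Theta'+\nu D=\langle f,q\rangle+\frac1m\,b(u,u,v).
\]
By \eqref{eq:b} and \eqref{eq:orth},
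\[
b(v,u,v)=-b(v,v,Av+\kappa v)=0,\qquad b(q,v,v)=0 .
\]
Since $q=u-v/m$, it follows that
\[
b(u,u,v)=b(q,u,v)=b(q,q,v)=-b(q,v,q).
\]
So the nonlinear term is quadratic in $q$. By \eqref{eq:b} and \eqref{eq:theta},
\[
m^{-1}|b(u,u,v)|\le c_0\sqrt\theta\,|q||\nabla q| .
\]
Now $|q||\nabla q|\le D/(2\sqrt\kappa)$ by \eqref{eq:D}, and $|q||\nabla q|\le\sqrt{\theta D/\kappa}$ by \eqref{eq:theta}. This proves \eqref{eq:key}. Under either condition in \eqref{eq:good}, the last term of \eqref{eq:key} is at most $\nu D/2$.
\end{proof}

\subsection{Global solutions}

\begin{theorem}\label{thm:global}
For every $u_0\in\M$ and $f\in Z$, problem \eqref{eq:main} has a unique solution $u=S(f)\in Y$, and $u(t)\in\M$ for all $t$. The mapping $S:Z\to Y$ is real analytic. If $1\le p\le\infty$ and \eqref{eq:range} holds, then $L^p(0,T;H^s)$ is continuously embedded in $Z$.
\end{theorem}

\begin{proof}
Let $T^*\le T$ be the supremum of the existence times. Write $f=f_1+f_2$ with $f_1\in L^1(0,T;H)$ and $f_2\in L^2(0,T;V')$. As long as $\Theta\le2a$, we have $|q|\le\sqrt\gamma$ by \eqref{eq:theta}, and \eqref{eq:good} gives
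\[
\Theta'+\frac\nu2D\le2\sqrt\gamma\,|f_1|+\frac2\nu|f_2|_{-1}^2 .
\]
The right-hand side does not depend on $\kappa$. Choose $t_0<T^*$ so that its integral over $(t_0,T^*)$ is less than $a$. Then choose $\kappa$ so large that $\Theta(t_0)\le a$. By continuity, $\Theta<2a$ on $[t_0,T^*)$. Hence, by \eqref{eq:D},
\[
\int_{t_0}^{T^*}\Lambda\,dt=\int_{t_0}^{T^*}(\theta+D)\,dt\le\gamma\kappa T+\frac{4a}\nu .
\]
Together with $|u|=1$ this gives $\mathcal N(u,f)\in Z(0,T^*)$, so $u\in Y(0,T^*)$ by the linear theory. If $T^*<T$, Lemma \ref{lem:local} would extend the solution. Thus $T^*=T$.

Next, consider the linearized problem $z'+\nu Az=\partial_u\mathcal N(u,f)z+G$, $z(0)=0$, with $G\in Z$. Divide $(0,T)$ into finitely many intervals on which $[u]_J+\|f\|_{Z(J)}$ is small. By \eqref{eq:N}, the problem is uniquely solvable on each of them in turn. Since $\mathcal N$ is a polynomial, the analytic implicit function theorem shows that $S$ is analytic.

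The embedding is clear for $p\ge2$. For $p<2$ we may take $s=2/p-2\in(-1,0]$. Put $K(t)=|f(t)|_s^{p/2}$. Wherever $f(t)\neq0$,
\[
|P_Kf|\le K^{-s}|f|_s=|f|_s^p,\qquad |Q_Kf|_{-1}^2\le K^{-2-2s}|f|_s^2=|f|_s^p .
\]
So the unit ball of $L^p(0,T;H^s)$ is bounded in $Z$.
\end{proof}

\section{Shear flows and blow-up}
Every path $u(t)\in\M$ which is smooth in $(t,x)$ solves \eqref{eq:tan} with
\begin{equation}\label{eq:U}
U=u'+\nu(Au-\Lambda u)+B(u).
\end{equation}
This control is tangent, because each of the three terms is orthogonal to $u$. We call it the control of the path. We will use the shear flows
\[
e_n=\frac1{\sqrt2\,\pi}(\sin nx_2,\,0),\qquad n\ge1 .
\]
They are orthonormal, $Ae_n=n^2e_n$, and $B$ vanishes on their linear span. The constant path $e_n$ has control zero.

\begin{lemma}\label{lem:paths}
{\rm(i)} Let $u_0\in\M$ be smooth and let $n\geq1$. For every $t_0>0$ there is a smooth path from $u_0$ to $e_n$ of duration $t_0$ whose control satisfies $|U(t)|_s\le C_n(1+1/t_0)$.

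Now let $1\le j<n$, $\omega=\nu(n^2-j^2)$ and $\tau\ge1$. There are smooth paths in $\M\cap\operatorname{span}\{e_j,e_n\}$, with controls in the same span, as follows.

{\rm(ii)} A path from $e_j$ to $e_n$ of duration $2\tau/\omega$, with
\[
|U(t)|\le C\omega,\qquad \int|U|^2dt\le(2+Ce^{-2\tau})\,\omega .
\]

{\rm(iii)} A path from $e_n$ to $(e_j+e_n)/\sqrt2$ of duration $\tau/\omega$, with
\[
\int|U|^2dt\le Ce^{-2\tau}\omega .
\]
In {\rm(ii)} and {\rm(iii)} the constant $C$ is absolute. All three paths are constant near their initial time, and the first two also near their final time.
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$.

(i) Write $e_n=\cos\alpha\,u_0+\sin\alpha\,w$, where $w\in\M$ is smooth and orthogonal to $u_0$. Replace $\alpha$ by $\alpha\chi(t/t_0)$ and use \eqref{eq:U}.

(ii) For $u=\cos\phi\,e_j+\sin\phi\,e_n$, formula \eqref{eq:U} becomes
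\begin{equation}\label{eq:angle}
U=(\phi'+\omega\sin\phi\cos\phi)\,u^\perp,\qquad u^\perp=-\sin\phi\,e_j+\cos\phi\,e_n .
\end{equation}
The function $\psi_0(t)=\arctan e^t$ satisfies $\psi_0'=\sin\psi_0\cos\psi_0$ and $\psi_0(t)=\pi/2-\psi_0(-t)$. Define
\[
\psi(t)=\chi(t+\tau)\psi_0(t)\quad(t\le0),\qquad \psi(t)=\frac\pi2-\psi(-t)\quad(t\ge0).
\]
Then $\psi$ is smooth, equals $0$ near $-\tau$ and equals $\pi/2$ near $\tau$. The defect $\varepsilon=\psi'-\sin\psi\cos\psi$ is supported in $\tau-1\le|t|\le\tau$, and $|\varepsilon|\le Ce^{-\tau}$. Take $\phi(t)=\psi(\omega t)$ for $|t|\le\tau/\omega$. Then $|U|\le C\omega$ and
\[
\int|U|^2dt=\omega\int_{-\tau}^\tau\big(4\psi'\sin\psi\cos\psi+\varepsilon^2\big)dt\le(2+Ce^{-2\tau})\,\omega .
\]

(iii) Take $\phi(t)=\pi/2-\psi(\omega t)$ for $-\tau/\omega\le t\le0$. Then $\phi(0)=\pi/4$, and \eqref{eq:angle} gives $U=-\omega\varepsilon(\omega t)u^\perp$.
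\end{proof}

We now show that the range \eqref{eq:range} cannot be enlarged.

\begin{theorem}\label{thm:blowup}
Let $u_0\in\M$ be smooth, $T>0$, $1\le p\le\infty$ and $s<\max\{-1,2/p-2\}$. There are $U\in L^p(0,T;H^s)$ and $u$, both smooth on $[0,T)\times\T^2$, which satisfy \eqref{eq:tan} with $|u|=1$ and $\langle U,u\rangle=0$, such that
\[
u(t)\rightharpoonup0\ \text{ in }H\ \text{ as }t\uparrow T,\qquad \int_0^T|\nabla u|^2dt=\infty .
\]
Hence the unique solution on $[0,T)$ has no weakly continuous extension to $[0,T]$ with values in $\M$. If $s<-1$, one can take $U\in C([0,T];H^s)$.
\end{theorem}

\begin{proof}
Note that $s<0$. Put $n_i=\lfloor i\log i\rfloor$ if $s<-1$. Otherwise $p<2$ and $s<2/p-2$, and we put $n_i=2^i$. Let $\omega_i=\nu(n_{i+1}^2-n_i^2)$. For large $i$ we have $\omega_i\asymp i\log^2i$ in the first case and $\omega_i\asymp4^i$ in the second. So we can choose a large $i_0$ with
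\[
t_0:=T-\sum_{i\ge i_0}\frac2{\omega_i}>0 .
\]
Go from $u_0$ to $e_{n_{i_0}}$ in time $t_0$ by Lemma \ref{lem:paths}(i). Then go from $e_{n_i}$ to $e_{n_{i+1}}$ for $i=i_0,i_0+1,\dots$, using Lemma \ref{lem:paths}(ii) with $\tau=1$. This defines a smooth path on $[0,T)$.

During step $i$ the state has no modes below $n_i$. Hence $u(t)\rightharpoonup0$, and $\int_0^T\Lambda\,dt\ge\sum2n_i^2/\omega_i=\infty$. During the same step $|U|_s\le C\omega_in_i^s$. In the first case this is at most $Ci^{1+s}(\log i)^{2+s}$, so $U(t)\to0$ in $H^s$ as $t\uparrow T$. In the second case step $i$ contributes at most $C2^{i((2+s)p-2)}$ to $\int|U|_s^p\,dt$, and the exponent is negative.
\end{proof}

\section{The control-to-state mapping}

\begin{definition}
A control $U\in Z$ is \emph{tangent} if $\langle U(t),S(U)(t)\rangle=0$ for almost every $t$. For $s\in\mathbb{R}$ and $R\ge1$ we put
\[
L_s(R)=\sup\frac{\|S(U_1)-S(U_2)\|_Y}{\|U_1-U_2\|_s},
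\]
where the supremum is taken over distinct tangent controls with $\|U_i\|_s\le R$. The same supremum without the tangency condition is denoted by $\bar L_s(R)$. Thus $L_s\le\bar L_s$.
\end{definition}

\subsection{Enstrophy bounds}
In view of \eqref{eq:stab}, we need to know how much enstrophy a control of given size can create. In this subsection $u_0\in V\cap\M$, $\Lambda_0=|\nabla u_0|^2$, $R\ge1$ and $u=S(f)$.

\begin{lemma}\label{lem:rough}
Let $-1<s\le0$ and $\|f\|_s\le R$. Then
\[
\int_0^T\Lambda\,dt\le CR^{2/(1+s)} .
\]
If $s=0$, then moreover $u\in C([0,T];V)\cap L^2(0,T;H^2)$, $u'\in L^2(0,T;H)$, and
\begin{equation}\label{eq:s0}
\sup_{[0,T]}\Lambda\le\Lambda_0+\frac{R^2}{2\nu},\qquad \int_0^T|u|_{L^\infty}^2dt\le CR .
\end{equation}
\end{lemma}

\begin{proof}
Since $x^{-s}\kappa^{1+s}\le x+\kappa$ for $x>0$, we have $|q|_{-s}^2\le\kappa^{-1-s}D$. As long as $\Theta\le2a$, inequality \eqref{eq:good} therefore gives
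\begin{equation}\label{eq:fixed}
\Theta(t)+\frac\nu2\int_0^tD\,dt'\le\frac{\Lambda_0}\kappa+\frac{2R^2}{\nu\kappa^{1+s}} .
\end{equation}
For $\kappa\ge CR^{2/(1+s)}$ the right-hand side is less than $2a$, so \eqref{eq:fixed} holds on all of $[0,T]$. Then $\int_0^T\Lambda\,dt\le\gamma\kappa T+4a/\nu$, which proves the first claim.

Let $s=0$. The regularity of $u$ is known \cite[Theorem 2.4]{Mohan}, and it also follows from \eqref{eq:fixed}. Indeed $\theta\le(1+\gamma)\kappa\Theta$, so $\sup\theta$ and $\int_0^T\kappa D\,dt$ stay bounded as $\kappa\to\infty$. We have
\[
\langle\kappa Av,u\rangle=\kappa m\theta\le\theta,\qquad |\kappa Av|=|\kappa q+\theta\kappa v|\le\sqrt{\kappa D}+\theta .
\]
Monotone convergence gives $u\in L^\infty(0,T;V)\cap L^2(0,T;H^2)$. The equation then gives $u'\in L^2(0,T;H)$, and hence $u\in C([0,T];V)$.

Put $r=Au-\Lambda u$, which is orthogonal to $u$. By \eqref{eq:orth},
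\[
\Lambda'=2\langle u',r\rangle=-2\nu|r|^2+2\langle f,r\rangle .
\]
Thus $\Lambda'\le|f|^2/(2\nu)$, which is the first bound in \eqref{eq:s0}. Also $\nu\int_0^T|r|^2dt\le\Lambda_0+R^2/\nu$. The second bound follows from Lemma \ref{lem:circle}(i) with $N=\sqrt\Lambda$.
\end{proof}

For $s=-1$ the last term of \eqref{eq:fixed} cannot be made small, so $\kappa$ has to increase with time. Put
\[
\beta(\nu)=\min_{0<\sigma<\gamma}\frac{(1+1/\sigma)^2}{2(\nu-c_0\sqrt\sigma)} .
\]
The choice $\sigma=\sqrt\gamma$ shows that $2\nu\beta(\nu)\to1$ as $\nu\to\infty$.

\begin{lemma}\label{lem:end}
If $\|f\|_{-1}\le R$, then $\int_0^T\Lambda\,dt\le Ce^{CR^2}$. If in addition $f$ is tangent, then $\int_0^T\Lambda\,dt\le Ce^{\beta(\nu)R^2}$.
\end{lemma}

\begin{proof}
We set $\Lambda(t)=D(t)=\infty$ when $u(t)\notin V$. Both functions are then lower semicontinuous in $t$. Start with $t_0=0$. Given $t_j<T$ with $\lambda_j:=\Lambda(t_j)<\infty$, take $\kappa=\lambda_j/a$, so that $\Theta(t_j)\le a$. Let $t_{j+1}$ be the first time in $[t_j,T]$ at which
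\begin{equation}\label{eq:stop}
\theta\ge\gamma\kappa\quad\text{and}\quad D\le\frac{4\theta^2}{\gamma\kappa}.
\end{equation}
These conditions define a closed set. If it is empty, put $t_{j+1}=T$. Inequality \eqref{eq:good} holds almost everywhere on $(t_j,t_{j+1})$. So, for $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{eq:step}
\Theta(t)+\frac\nu2\int_{t_j}^tD\,dt'\le a+F_j,\qquad F_j:=\frac2\nu\int_{t_j}^{t_{j+1}}|f|_{-1}^2dt .
\end{equation}
Suppose that $t_{j+1}<T$. Then $\Theta(t_{j+1})\ge2a$, so $F_j\ge a$. By \eqref{eq:stop} and $\theta\le\kappa e^\Theta$, at time $t_{j+1}$ we have
\[
\lambda_{j+1}=\theta+D\le\frac{5\theta^2}{\gamma\kappa}\le\frac5{a\gamma}\,e^{2a+2F_j}\lambda_j\le e^{CF_j}\lambda_j .
\]
Since $\sum F_j\le2R^2/\nu$, the construction reaches $T$ after at most $CR^2$ steps, and $\lambda_j\le\Lambda_0e^{CR^2}$ at each of them. By \eqref{eq:step}, $\theta\le Ce^{CR^2}$ on every interval, and the integrals of $D$ add up to at most $CR^2$. As $\Lambda=\theta+D$, the first claim follows.

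Now let $f$ be tangent. Let $\sigma$ be a minimizer in the definition of $\beta=\beta(\nu)$, and put
\[
\nu_\sigma=\nu-c_0\sqrt\sigma,\qquad \kappa(t)=\frac{\Lambda_0}\sigma\exp\Big(\beta\int_0^t|f|_{-1}^2dt'\Big).
\]
We evaluate all quantities at $\kappa=\kappa(t)$. Since $\partial_\kappa m=-|v|^2$, we have $\partial_\kappa\Theta=-|\nabla v|^2/(\kappa m)$. By \eqref{eq:key}, whenever $\theta\le4\sigma\kappa$,
\begin{equation}\label{eq:moving}
\frac{d\Theta}{dt}\le-2\nu_\sigma D+2\langle f,q\rangle-\beta|f|_{-1}^2\frac{|\nabla v|^2}{m}.
\end{equation}
By tangency we may replace $q$ here by $\tilde q=q-D(\Lambda+\kappa)^{-1}u$. By \eqref{eq:D},
\[
|\nabla\tilde q|^2+\kappa|\tilde q|^2=D-\frac{D^2}{\Lambda+\kappa}=\frac{D}{m(\Lambda+\kappa)}\le\frac D{m\Lambda}.
\]
So the first two terms on the right of \eqref{eq:moving} add up to at most $|f|_{-1}^2/(2\nu_\sigma m\Lambda)$. On the other hand, if $\theta\ge\sigma\kappa$, then
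\[
|\nabla v|\sqrt\Lambda\ge\langle Av,u\rangle=\frac\theta{\kappa+\theta}\ge\frac\sigma{1+\sigma}.
\]
By the choice of $\beta$, we get $d\Theta/dt\le0$ at almost every time at which $\sigma\le\theta/\kappa\le4\sigma$. Initially $\theta/\kappa\le\sigma$, so this remains true on $[0,T]$. Hence $\theta\le\Lambda_0e^{\beta R^2}$. Finally, \eqref{eq:moving} gives $d\Theta/dt+\nu_\sigma D\le|f|_{-1}^2/\nu_\sigma$, so that $\int_0^TD\,dt\le CR^2$.
\end{proof}

For $s>0$ we show that the low modes of a tangent control create little enstrophy, however large they are.

\begin{lemma}\label{lem:smooth}
Let $f=U\in L^2(0,T;H)$ be tangent. Then, with $C$ independent of $K\ge1$,
\begin{equation}\label{eq:high}
\sup_{[0,T]}\Lambda\le C\big(K^2+\|Q_KU\|_0^2\big).
\end{equation}
In particular, if $s>0$ and $\|U\|_s\le R$, then $\sup_{[0,T]}\Lambda\le CR^{2/(1+s)}$.
\end{lemma}

\begin{proof}
The solution has the regularity stated in Lemma \ref{lem:rough}. Put
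\[
\ell=P_Ku,\quad h=Q_Ku,\quad \lambda=|\nabla h|^2,\quad \rho=Ah-\lambda h,\quad \Phi=\lambda e^{|\ell|^2}.
\]
Since $|\ell|^2+|h|^2=1$, we have $\lambda\le\Phi\le e\lambda$ and $\Phi'=2e^{|\ell|^2}\langle u',\rho\rangle$. We also have
\begin{equation}\label{eq:low}
\lambda|\ell|^2=\langle\rho,h\rangle\le|\rho| .
\end{equation}
Now $\Lambda=\lambda+|\nabla\ell|^2$, and $b(h,h,\rho)=0$ by \eqref{eq:b} and \eqref{eq:orth}. So \eqref{eq:tan} gives
\[
\langle u',\rho\rangle=-\nu|\rho|^2+\nu|\nabla\ell|^2\langle h,\rho\rangle-\langle B(\ell)+B(\ell,h)+B(h,\ell),\rho\rangle+\langle Q_KU,\rho\rangle .
\]
Suppose that $\lambda>0$. From $|\ell|_{L^\infty}+|\nabla\ell|\le CK|\ell|$ and \eqref{eq:low} we get
\[
|\nabla\ell|^2+|B(\ell)|\le CK^2|\ell|^2\le C\frac{K^2}\lambda|\rho| .
\]
From Lemma \ref{lem:circle}(ii) and \eqref{eq:low} we get
\[
|B(\ell,h)|+|B(h,\ell)|\le C\big(K|\rho|\big)^{1/2}+C\Big(\frac{K^2}\lambda\Big)^{1/4}|\rho| .
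\]
Hence there is $C_1=C_1(\nu)$ such that, whenever $\lambda\ge C_1K^2$,
\[
\langle u',\rho\rangle\le-\frac\nu2|\rho|^2+CK^{1/2}|\rho|^{3/2}+|Q_KU||\rho|\le C\big(K^2+|Q_KU|^2\big).
\]
Thus $\Phi'\le C(K^2+|Q_KU|^2)$ almost everywhere on the set where $\Phi\ge eC_1K^2$. Since $\Lambda\le\Phi+K^2$, integration gives \eqref{eq:high}. For the last claim, use $\|Q_KU\|_0\le K^{-s}R$ and take $K=R^{1/(1+s)}$.
\end{proof}

\begin{remark}
Consider tangent controls of arbitrary size supported on a fixed finite set of modes. By \eqref{eq:high}, the states they reach from $u_0$ at time $T$ form a bounded subset of $V$, which is not dense in $\M$. The unconstrained equations, in contrast, are approximately controllable in any time by finitely many modes \cite{AS}.
\end{remark}

\subsection{The Lipschitz constant}
The lower bounds come from the instability of the steady state $e_n$.

\begin{lemma}\label{lem:amp}
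Let $s\in\mathbb{R}$, let $n$ be large in terms of $s,\nu,T$, and let $t_1\le T/2$. Suppose that $f\in Z$ vanishes after $t_1$, that $\|f\|_s\le R-1$, and that $S(f)(t_1)=e_n$. Then
\[
\log\bar L_s(R)\ge\nu(n^2-1)(T-t_1)-C\log n .
\]
If $f$ is tangent, the same bound holds for $L_s(R)$.
\end{lemma}

\begin{proof}
The state $S(f)$ stays at $e_n$ on $[t_1,T]$. Let $U$ be the control of Lemma \ref{lem:paths}(iii) with $j=1$ and $\tau=\nu(n^2-1)(T-t_1)$, placed on $[t_1,T]$ and extended by zero. Then
\[
\|U\|_s\le Cn^{1+|s|}e^{-\tau}\le1,\qquad S(f+U)(T)=\frac{e_1+e_n}{\sqrt2}.
\]
So $\|f+U\|_s\le R$, and the two final states differ by at least $1/\sqrt2$ in $H$. If $f$ is tangent, so is $f+U$.
\end{proof}

\begin{theorem}\label{thm:lip}
Let $\nu,T>0$ and let $u_0\in\M$ be smooth. For each $s$, the following statements hold for all sufficiently large $R$.
\begin{itemize}
\item[(a)] If $s>-1$, then $cR^{2/(1+s)}\le\log L_s(R)\le CR^{2/(1+s)}$.
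\item[(b)] $\big|\log L_0(R)-\frac12TR^2\big|\le CR$.
\item[(c)] $\big(\frac1{2\nu}-o(1)\big)R^2\le\log\log L_{-1}(R)\le\beta(\nu)R^2+C$.
\item[(d)] If $s<-1$, then $L_s(R)=\infty$.
\item[(e)] For $s\le0$ the same statements hold for $\bar L_s$, with a constant $C$ in place of $\beta(\nu)$. For $s>0$ we have instead
\[
c\,\frac{R^2}{\log R}\le\log\bar L_s(R)\le CR^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $s\ge-1$. We apply \eqref{eq:stab} and use $\|\cdot\|_{-1}\le\|\cdot\|_s$. We have $g^2\le c_0^2\Lambda_2$ and $|\mu_i|\le\nu\Lambda_i+|\langle f_i,u_i\rangle|$. The last term vanishes for tangent controls, and is at most $|f_i|_{-1}^2+\Lambda_i$ in general. Lemmas \ref{lem:rough}, \ref{lem:end} and \ref{lem:smooth} now give the upper bounds in (a) and (c), as well as their versions for $\bar L_s$ when $s\le0$.

For $s=0$ we use $g\le|u_2|_{L^\infty}$ and $|\langle f_i,u_i\rangle|\le|f_i|$ instead. By \eqref{eq:s0}, the exponent in \eqref{eq:stab} is at most
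\[
\nu T\Big(\Lambda_0+\frac{R^2}{2\nu}\Big)+CR\le\frac12TR^2+CR .
\]
This proves the upper bound in (b), also for $\bar L_0$. For $s>0$ we have $\bar L_s\le\bar L_0$.

\emph{Lower bounds in {\rm(a)}, {\rm(c)} and {\rm(d)}.} Fix $\eta\in(0,1)$. Choose $\tau$ so that $Ce^{-2\tau}\le\eta$ in Lemma \ref{lem:paths}(ii). Let $n_0\ge1/\eta$ be an integer and put $n_{i+1}=\lceil(1+\eta)n_i\rceil$. Then
\[
1+\eta\le\frac{n_{i+1}}{n_i}\le1+2\eta .
\]
We take $n_0$ so large that the paths from $e_{n_i}$ to $e_{n_{i+1}}$, $i\ge0$, have total duration at most $T/4$. Go from $u_0$ to $e_{n_0}$ in time $T/4$, follow these paths up to $e_{n_k}$, and stop there. The resulting control $U_k$ is tangent and vanishes after $T/2$. It satisfies
\begin{equation}\label{eq:cost}
\|U_k\|_s^2\le C_\eta+(2+\eta)\nu\sum_{i<k}(n_{i+1}^2-n_i^2)\max\{n_i^{2s},n_{i+1}^{2s}\}.
\end{equation}
By Lemma \ref{lem:amp}, $\log L_s(R)\ge cn_k^2$ whenever $k$ is large and $\|U_k\|_s\le R-1$.

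If $s>-1$, take $\eta=\frac12$. The right-hand side of \eqref{eq:cost} is at most $Cn_k^{2+2s}$. Since the ratios $n_{i+1}/n_i$ are bounded, we can choose $k$ with $n_k^2\ge cR^{2/(1+s)}$. This proves (a).

If $s<-1$, the right-hand side is bounded in $k$. For large $R$ every $k$ is allowed, which proves (d).

If $s=-1$, the $i$-th term of the sum is $y_i-1$, where $y_i=n_{i+1}^2/n_i^2$. Since $y-1\le y\log y$, we get
\[
\|U_k\|_{-1}^2\le C_\eta+(2+\eta)(1+2\eta)^2\nu\log n_k^2 .
\]
Take the largest $k$ for which this bound is at most $(R-1)^2$. Then
\[
\log\log L_{-1}(R)\ge\frac{(R-1)^2}{(2+\eta)(1+2\eta)^2\nu}-C_\eta .
\]
Since $\eta$ is arbitrary, (c) follows.

\emph{Lower bound in {\rm(b)}.} Go from $u_0$ to $e_1$ in time $1/R$. Then go directly to $e_n$ by Lemma \ref{lem:paths}(ii) with $\tau=\log R$. The control satisfies
\[
\|U\|_0^2\le CR+(2+CR^{-2})\nu n^2 .
\]
Let $n$ be the largest integer for which this is at most $(R-1)^2$. Then $\nu n^2=R^2/2-O(R)$, and $e_n$ is reached at a time $t_1=O(1/R)$. Lemma \ref{lem:amp} gives $\log L_0(R)\ge TR^2/2-CR$.

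\emph{Lower bounds in {\rm(e)}.} For $s\le0$ we use $\bar L_s\ge L_s$. Let $s>0$ and let $n$ be large. Go to $e_1$ in time $T/4$, and then to $e_n$ by Lemma \ref{lem:paths}(ii) with $\tau=1+s\log n$. In the notation of that proof, write $U=\alpha(t)u^\perp$ for $|\omega t|\le\tau$.

For $\omega t\le-\tau+1$ we keep $f=U$. There $|\alpha|\le C\omega e^{-\tau}$, so $|f|_s\le C\omega$. For later times $|\alpha|\le C\omega\sin\phi$, and we take
\[
f=-\frac{\alpha}{\sin\phi}\,e_1 .
\]
Then $f-\langle f,u\rangle u=U$, so the state is unchanged, and again $|f|_s\le C\omega$. The step lasts $2\tau/\omega\le T/4$. Hence the whole control satisfies $\|f\|_s^2\le Cn^2\log n$. We can therefore apply Lemma \ref{lem:amp} with $n^2\ge cR^2/\log R$.
\end{proof}

\begin{remark}
In \cite{Sat} the state is measured in $X=L^\infty(0,T;V)\cap L^2(0,T;H^2)$. For $s\ge0$, parts (a) and (b) remain true with $X$ in place of $Y$. The lower bounds carry over because the norm of $X$ is stronger. For the upper bounds, let $d=u_1-u_2$ and $\Lambda_*=\sup_t(\Lambda_1+\Lambda_2)\le CR^2$. By the Ladyzhenskaya and Agmon inequalities,
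\[
|B(u_1)-B(u_2)|\le C\Lambda_*^{1/2}|\nabla d|^{1/2}|Ad|^{1/2},\qquad |\Lambda_1u_1-\Lambda_2u_2|\le C\Lambda_*|\nabla d| .
\]
Testing the equation for $d$ with $Ad$ gives
\[
\frac{d}{dt}|\nabla d|^2+\nu|Ad|^2\le C\Lambda_*^2|\nabla d|^2+C|U_1-U_2|^2 .
\]
Thus $\|d\|_X\le CR^2\|d\|_Y+C\|U_1-U_2\|_0$, and the logarithm of the Lipschitz constant changes only by $O(\log R)$.
\end{remark}

\end{document}
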